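\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the order of the seasons in periodic $GARCH$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The stationarity and moment conditions of a periodic $GARCH(1,1)$
process do not change when its seasons are permuted. This paper asks what
remains of that property at higher orders. Fix any innovation law whose square
has a finite positive variance, and choose any set of cyclic arrangements of
nonempty subsets of $m$ labels. We construct $m$ $GARCH$ regimes, of large
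order, for which exactly the chosen arrangements are strictly periodically
stationary. In particular, alternating two stationary regimes can be explosive,
and alternating two explosive regimes can be stationary. The same freedom holds
for the existence of a moment of any order other than two which the innovations
possess. Within the range of these orders, the critical moment orders of all the
arrangements can be prescribed exactly, provided that they lie on one side of
two. The variance is a true exception: for $m\geq 7$, some sets of orderings of
$m$ regimes are never the set of those with finite variance.

\medskip
\noindent \textbf{AMS (2020) Subject Classification.} Primary 62M10; Secondary
60G10, 37H15.
\end{abstract}

\section{Introduction}

Consider $m$ regimes of $GARCH(p,q)$ type, regime $a$ having the coefficients
$\alpha_0(a)>0$, $\alpha_i(a)\geq0$ and $\beta_j(a)\geq0$. A \emph{calendar} is
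a periodic map $w:\Z\to\{1,\dots,m\}$, and calendars which differ by a shift are
identified. Each calendar defines a periodic $GARCH$ ($PGARCH$) model
\begin{equation}
x_t=\varepsilon_t\sqrt{h_t},\qquad
h_t=\alpha_0(w(t))+\sum_{i=1}^{p}\alpha_i(w(t))x_{t-i}^2
+\sum_{j=1}^{q}\beta_j(w(t))h_{t-j},\qquad t\in\Z. \tag{1.1}\label{model}
\end{equation}
A constant calendar gives the ordinary $GARCH$ model of one regime. Throughout,
the innovation law is fixed and satisfies the following condition.

\medskip
\noindent\textbf{[A]} The $\varepsilon_t$ are i.i.d.\ and centred, and
$\eta_t=\varepsilon_t^2$ has mean $1$ and variance $\sigma^2\in(0,\infty)$.
\medskip

We call $w$ \emph{stationary}, or say that it has property $M_0$, if
\eqref{model} has a strictly periodically stationary solution. Otherwise we call
it \emph{explosive}. For $r>0$, we say that $w$ has property $M_r$ if there is
such a solution with $E|x_t|^{2r}<\infty$ for all $t$.

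The model is due to Bollerslev and Ghysels (1996). Following Bougerol and Picard
(1992), Bibi and Aknouche (2007) expressed $M_0$ through a top Lyapunov
exponent, and $M_r$ for integer $r$ through a spectral radius (see also Aknouche
and Bibi, 2009, and, for a Markov-switching extension, Aliat and Hamdi, 2019).
In their $PGARCH(1,1)$ examples the criteria are sums or products over the
seasons, and they point out that a stationary model may contain explosive
regimes. Those formulas also show that the order of the seasons is irrelevant,
and that a calendar is stationary if all its regimes are, and explosive if all
its regimes are. At higher orders the criteria involve matrices which do not
commute, and they treat one calendar at a time. We ask whether any relation
remains between the calendars which can be formed from the same regimes.

The reversal of a common property by alternation is known as Parrondo's paradox
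(Harmer and Abbott, 1999). It occurs in Markov-switching $ARMA$ models (Francq
and Zako\"{\i}an, 2001), in seasonal differential equations (Cima, Gasull and
Ma\~{n}osa, 2019) and in epidemics on periodic networks (Sejunti, Taylor and
Masuda, 2024). It does not occur for the variance of \eqref{model}, as we recall
in Section 6. We show that for every $r\neq1$ with $E\eta_0^r<\infty$ the
situation is the opposite: when the orders $p,q$ are unrestricted, $M_r$ can
hold on an arbitrary set of calendars without repeated regimes, the constant
ones included (Theorem \ref{patterns}). Under a sign condition, the critical
moment orders of all these calendars can be prescribed exactly (Theorem
\ref{indices}). Both theorems also cover many families of calendars with
repetitions. We know of no earlier result of this kind.

The mechanism is borrowed from population biology, where dispersal between
independently fluctuating patches raises the almost sure growth rate (Jansen and
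Yoshimura, 1998; Evans, Ralph, Schreiber and Sen, 2013). Our patches are the
residue classes of time modulo a large integer. The main step is an arithmetic
choice of the lags, which allows the number of connected patches to be set
separately for each calendar.

Section 2 gives a vector representation of the models that we use, and Section 3
expands their Lyapunov exponents. The lags are chosen in Section 4, and the main
theorems are proved in Section 5. Section 6 deals with the variance, and Section
7 concludes.

The following notation is used. The norm $\|\cdot\|$ of a vector or matrix is
the sum of the absolute values of its entries; it is submultiplicative.
Inequalities between vectors or matrices are entrywise. We write $(e_i)$ for the
canonical basis, $\one$ for the vector of ones, $I$ for the identity matrix, a
prime for transposition of vectors and $\rho(\cdot)$ for the spectral radius. We
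put $\Z_n=\Z/n\Z$, and $C$ denotes a constant which may change from line to
line.

\section{A Markovian representation and its Lyapunov exponents}

With missing coefficients set to zero, \eqref{model} reads
\begin{equation}
h_t=\alpha_0(w(t))+\sum_{i\geq1}
\{\alpha_i(w(t))\eta_{t-i}+\beta_i(w(t))\}h_{t-i}. \tag{2.1}\label{scalar}
\end{equation}
Repeated substitution gives a series of nonnegative terms which is a lower bound
for every nonnegative solution. If this series is a.s.\ finite for all $t$, it
is itself a causal and strictly periodically stationary solution. Hence each
property $M_r$ is decided by this minimal solution, which is the one considered
below. It satisfies $E|x_t|^{2r}=E\eta_0^r\,Eh_t^r$.

Let $Q\geq1$, let $P$ be a stochastic matrix indexed by $\Z_Q$, and let
$b\in\R^{\Z_Q}$. Reading times modulo $Q$ in $P$ and $b$, we shall work with the
models
\begin{equation}
h_t=1+\lambda\sum_{k=1}^{Q}P(t,t-k)\,x_{t-k}^2
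+(1-\lambda+\lambda^2b_t)\,h_{t-Q}. \tag{2.2}\label{small}
\end{equation}
The number $\lambda\in(0,1)$ is always so small that
$1-\lambda+\lambda^2b_i\geq1/2$ for all $i$. This is the scaling of Nelson
(1990).

Define $X_t\in\R^{\Z_Q}$ as follows. For $t<n\leq t+Q$, its coordinate $n$ is
the part of $h_n$ which is known at time $t$, namely
\[
X_t(n)=1+(1-\lambda+\lambda^2b_n)h_{n-Q}+\lambda\sum_{l=n-Q}^{t}P(n,l)x_l^2 .
\]
Then $h_t=X_{t-1}(t)$, and \eqref{small} is equivalent to
\begin{equation}
X_t=T_tX_{t-1}+e_t,\qquad
T_t=I+\lambda\{\eta_tPe_t-(1-\lambda b_t)e_t\}e_t'. \tag{2.3}\label{step}
\end{equation}
The matrices $T_t$ are nonnegative. Over $Q$ steps we get
\[
X_{nQ}=A_nX_{(n-1)Q}+B_n,\qquad A_n=T_{nQ}\cdots T_{(n-1)Q+1},
\]
where the pairs $(A_n,B_n)$ are i.i.d.\ and
\begin{equation}
A_1\geq I/2,\qquad B_1\geq\one,\qquad
\|A_1\|+\|B_1\|\leq CH,\qquad H=\prod_{i=1}^{Q}(1+\eta_i). \tag{2.4}\label{bounds}
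\end{equation}
Put $\Pi_n=A_n\cdots A_1$ and, for $r>0$ with $E\eta_0^r<\infty$,
\[
\gamma_0=\inf_{n\geq1}\frac1nE\log\|\Pi_n\|,\qquad
\gamma_r=\inf_{n\geq1}\frac1{nr}\log E\|\Pi_n\|^r .
\]
These numbers are finite, and by subadditivity the infima are limits. Moreover
$\gamma_0$ is the almost sure growth rate of the products (Furstenberg and
Kesten, 1960). The first lemma is standard.

\begin{lemma}\label{criteria}
Consider the model \eqref{small}, and let $r>0$ with $E\eta_0^r<\infty$.
\begin{description}
\item[1.] The model is stationary if $\gamma_0<0$, and explosive if $\gamma_0>0$.
\item[2.] Property $M_r$ holds if and only if $\gamma_r<0$.
\item[3.] If the model is stationary, $P$ has positive entries and
$Eh_t^r<\infty$ for one $t$, then $M_r$ holds.
\end{description}
\end{lemma}

\begin{proof}
The minimal solution corresponds to
$X_0=\sum_{n\geq0}A_0\cdots A_{-n+1}B_{-n}$. By \eqref{bounds}, the norm of the
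$n$th term is at least $\|A_0\cdots A_{-n+1}\|$, and
$n^{-1}\log\|B_{-n}\|\to0$ a.s. This proves part 1.

If $\gamma_r<0$, the $r$th moments of the terms decrease geometrically, which
gives $M_r$. Conversely, $M_r$ implies $E\|X_0\|^r<\infty$. The variables
$\|A_0\cdots A_{-n+1}\|$ then tend to zero a.s.\ and are bounded by $\|X_0\|$.
By dominated convergence $E\|\Pi_n\|^r<1$ for some $n$, so $\gamma_r<0$.

Part 3 follows from $h_t\geq\lambda P(t,l)\eta_lh_l$ for $t-Q\leq l<t$, the
independence of $\eta_l$ and $h_l$, and periodicity.
\end{proof}

\begin{lemma}\label{continuity}
Fix $\lambda$, $b$ and $r\geq0$ with $E\eta_0^r<\infty$. Then $\gamma_r$ is a
continuous function of the stochastic matrix $P$.
\end{lemma}

\begin{proof}
By \eqref{bounds} and dominated convergence, $\gamma_r$ is an infimum of
continuous functions, so it is upper semicontinuous. Given $P$ and
$\delta\in(0,1)$, every stochastic $\tilde P$ close to $P$ satisfies
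$\tilde P\geq(1-\delta)P$. Then $\tilde T_t\geq(1-\delta)T_t$, and
$\tilde\gamma_r\geq\gamma_r+Q\log(1-\delta)$.
\end{proof}

\begin{lemma}\label{strict}
Suppose that $P$ has positive entries, $\kappa>0$, $E\eta_0^\kappa<\infty$ and
$\gamma_\kappa=0$. Then $\gamma_r<0$ for $0\leq r<\kappa$.
\end{lemma}

\begin{proof}
Let $\xi_k$ be the first of the variables $\eta_t$ which enter $A_{3k-1}$. Write
\[
A_{3k}A_{3k-1}A_{3k-2}=U_k+\xi_kV_k,
\]
where $U_k,V_k\geq0$ are measurable with respect to the $\sigma$-field
$\mathcal G$ generated by the $\eta_t$ other than $\xi_1,\xi_2,\dots$. A matrix
$A_n$ has positive entries when its $\eta_t$ are positive, and the coefficient
of $\xi_k$ in $A_{3k-1}$ is a nonzero nonnegative matrix. So $V_k$ has positive
entries with positive probability. Fix $\delta>0$ such that the events
$G_k=\{V_k\geq\delta U_k\}$ have a positive probability $\theta$.

On $G_k$, each entry of $(U_k+\xi V_k)/(1+\delta\xi)$ is nondecreasing in
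$\xi\geq0$. Therefore
\[
\|\Pi_{3n}\|=F_n\prod_{k=1}^{n}(1+\delta\xi_k1_{G_k}),
\]
where, given $\mathcal G$, the factor $F_n$ is nondecreasing in
$\xi_1,\dots,\xi_n$. Nondecreasing functions of independent variables are
nonnegatively correlated (Harris, 1960). We apply this given $\mathcal G$, and
then apply Jensen's inequality to $F_n^\kappa$. The result is
\[
\log E\{\|\Pi_{3n}\|^\kappa\mid\mathcal G\}\geq
\kappa E\{\log\|\Pi_{3n}\|\mid\mathcal G\}+c\sum_{k=1}^n1_{G_k},
\]
where $c=\log E(1+\delta\eta_0)^\kappa-\kappa E\log(1+\delta\eta_0)$ is positive
because $\eta_0$ is not constant. Taking expectations and using Jensen's
inequality once more, we obtain
$3\kappa\gamma_\kappa\geq3\kappa\gamma_0+c\theta$. Thus $\gamma_0<0$.

Choose $n$ with $E\log\|\Pi_n\|<0$. This number is the right derivative of
$r\mapsto E\|\Pi_n\|^r$ at zero, so $\gamma_r<0$ for all small $r>0$. The
function $r\mapsto r\gamma_r$ is convex by H\"older's inequality, and it
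vanishes at $\kappa$. It is therefore negative on $(0,\kappa)$.
\end{proof}

\section{The exponents for small $ARCH$ coefficients}

Suppose that all communicating classes of $P$ are closed. Each class
$\mathcal C$ then carries a unique invariant probability vector
$\pi^{\mathcal C}$. For $r=0$, the next formula is a discrete counterpart of the
high dispersal limit of Evans, Ralph, Schreiber and Sen (2013). We prove it by
the method of perturbed test functions (see Kushner, 1984).

\begin{theorem}\label{expansion}
Fix $Q$, $b$ and $r\geq0$ with $E\eta_0^r<\infty$. Let $\mathcal P$ be a compact
set of stochastic matrices which have the same communicating classes, all
closed. Then, as $\lambda\to0$, uniformly in $P\in\mathcal P$,
\begin{equation}
\gamma_r=\lambda^2\max_{\mathcal C}\Big\{\sum_{i\in\mathcal C}\pi^{\mathcal C}_ib_i
+\frac{(r-1)\sigma^2}{2}\sum_{i\in\mathcal C}(\pi^{\mathcal C}_i)^2\Big\}
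+o(\lambda^2). \tag{3.1}\label{formula}
\end{equation}
\end{theorem}

\begin{proof}
The matrices $T_t$ are block diagonal with respect to the classes, so $\gamma_r$
is the largest of the exponents of the blocks. We restrict all vectors and
matrices to one class, on which $T_t$ is the identity if $t$ lies in another
class. Write $\pi=\pi^{\mathcal C}$ and $A=A_1$. By compactness, the entries of
$\pi$ are bounded away from zero. For $X\geq0$, $X\neq0$, put
\[
N(X)=\pi'X,\qquad \Phi(X)=\sum_i\pi_i\Big(\frac{X_i}{N(X)}-1\Big)^2 .
\]
Let $Y\geq0$ with $N(Y)=1$. Such vectors are bounded, and all estimates below
are uniform in $Y$ and $P$. Expanding the product of the matrices \eqref{step},
we find for $\Delta=AY-Y$ that
\begin{equation}
\|\Delta\|\leq C\lambda H,\qquad
\|\Delta-\lambda\{P\,\mathrm{diag}(\eta_i)-I\}Y\|\leq C\lambda^2H.
\tag{3.2}\label{delta}
\end{equation}
Note that $EH^{\bar r}<\infty$ for $\bar r=\max(2,r)$.

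\smallskip
\noindent\textbf{1. The growth of $N$.} Put $Z=N(AY)\geq1/2$. Since $\pi'P=\pi'$,
we have $\pi'T_i=\pi'+\pi_i\{\lambda(\eta_i-1)+\lambda^2b_i\}e_i'$. Hence
\[
Z-1=\sum_i\pi_i\{\lambda(\eta_i-1)+\lambda^2b_i\}\,e_i'T_{i-1}\cdots T_1Y .
\]
The last factor is independent of $\eta_i$ and has mean $Y_i+O(\lambda)$.
Together with \eqref{delta}, this gives
\[
E(Z-1)=\lambda^2\sum_i\pi_ib_iY_i+O(\lambda^3),\qquad
E(Z-1)^2=\lambda^2\sigma^2\sum_i\pi_i^2Y_i^2+O(\lambda^3).
\]
Let $\varphi_r(z)=(z^r-1)/r$ for $r>0$, and $\varphi_0(z)=\log z$. For
$z\geq1/2$ we can write
\[
\varphi_r(z)=(z-1)+\tfrac12(r-1)(z-1)^2+(z-1)^2\omega(z),
\]
where $\omega(z)\to0$ as $z\to1$ and $|\omega(z)|\leq Cz^{\bar r-2}$. Since
$|Z-1|\leq C\lambda H$, dominated convergence yields
\begin{equation}
E\varphi_r(Z)=\lambda^2G(Y)+o(\lambda^2),\qquad
G(Y)=\sum_i\pi_ib_iY_i+\frac{(r-1)\sigma^2}{2}\sum_i\pi_i^2Y_i^2 .
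\tag{3.3}\label{growth}
\end{equation}

\noindent\textbf{2. The contraction of $\Phi$.} The function $N^r\Phi$ is smooth
where $N>0$, and homogeneous of degree $r$. On the nonnegative cone its second
derivatives are bounded by $CN^{r-2}$. Along the segment from $Y$ to $AY$ we
have $1/2\leq N\leq CH$. So the remainder of its first order Taylor expansion on
this segment is at most $C\lambda^2H^{\bar r}$. By \eqref{delta},
$E\Delta=\lambda(P-I)Y+O(\lambda^2)$. As $\pi'(P-I)=0$, the derivative of
$N^r\Phi$ at $Y$ in the direction $(P-I)Y$ is
\[
2\sum_i\pi_i(Y_i-1)\{(P-I)Y\}_i=-\sum_{i,j}\pi_iP(i,j)(Y_i-Y_j)^2\leq-g\Phi(Y).
\]
Here $g>0$ exists by irreducibility of the class and compactness of
$\mathcal P$. Consequently
\begin{equation}
E\{Z^r\Phi(AY)\}\leq(1-g\lambda)\Phi(Y)+C\lambda^2. \tag{3.4}\label{contraction}
\end{equation}

\noindent\textbf{3. Combination.} Fix $\delta>0$. Since
$|G(Y)-G(\one)|\leq C\Phi(Y)^{1/2}$, there is $K>0$ such that
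$|G(Y)-G(\one)|\leq\delta+gK\Phi(Y)$. For $r>0$ put
$\Psi_\pm=N^r(1\pm rK\lambda\Phi)$. From \eqref{growth} and \eqref{contraction},
\begin{align*}
E\Psi_+(AY)&\leq\Psi_+(Y)+r\lambda^2\{G(\one)+\delta\}+o(\lambda^2),\\
E\Psi_-(AY)&\geq\Psi_-(Y)+r\lambda^2\{G(\one)-\delta\}+o(\lambda^2).
\end{align*}
As $\Psi_\pm(Y)=1+O(\lambda)$, the right sides equal
$\Psi_\pm(Y)[1+r\lambda^2\{G(\one)\pm\delta\}+o(\lambda^2)]$. In this form the
inequalities extend by homogeneity to the whole cone, and can be iterated. For
small $\lambda$, both $\Psi_\pm(\Pi_n\one)$ lie between constant positive
multiples of $\|\Pi_n\|^r$. The exponent of the block therefore differs from
$\lambda^2G(\one)$ by at most $\delta\lambda^2+o(\lambda^2)$.

For $r=0$ put $\Psi_\pm=\log N\pm K\lambda\Phi$. The two displayed inequalities
then hold with $r\lambda^2$ replaced by $\lambda^2$. They are unchanged when $Y$
is multiplied by a positive number, and iterating them gives the same
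conclusion. Since $\delta$ is arbitrary, \eqref{formula} follows.
\end{proof}

Suppose that the innovations are Gaussian, so that $\sigma^2=2$, that $b$ is
constant, and that $P$ is doubly stochastic with classes of a common size $n$.
Then \eqref{formula} becomes
\[
\gamma_r=\lambda^2\Big(b+\frac{r-1}{n}\Big)+o(\lambda^2).
\]
Larger classes thus make strict stationarity harder to obtain and a fourth
moment easier. In the next two examples the innovations are Gaussian,
$\beta=1-\lambda+\lambda^2b$, and $\lambda$ is sufficiently small.

\begin{example}
Take the two regimes
\[
h_t=1+\lambda x_{t-3}^2+\beta h_{t-30},\qquad
h_t=1+\lambda x_{t-5}^2+\beta h_{t-30}.
\]
Used alone, they have $n=10$ and $n=6$. When they alternate, the chain takes the
lags $3$ and $5$ in turn. Since $8$ has order $15$ in $\Z_{30}$, we get $n=30$.
For $b=1/15$, both regimes are stationary and their alternation is explosive.
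\end{example}

\begin{example}
Take three regimes of the form
\[
h_t=1+\frac\lambda2(x_{t-k}^2+x_{t-l}^2)+\beta h_{t-6},
\]
with $\{k,l\}=\{4,5\}$, $\{1,5\}$ and $\{1,2\}$ respectively. If
$(w(0),w(1),w(2))=(1,2,3)$, the classes are $\{0,1,2\}$ and $\{3,4,5\}$. For the
ordering $(1,3,2)$, and for each regime used alone, $P$ is irreducible, so
$n=6$. All five matrices are doubly stochastic. For $b=1/4$, the ordering
$(1,2,3)$ is stationary, while its reverse and the three regimes are explosive.
For $b=-1/4$, it is the only one of the five calendars without a fourth moment.
\end{example}

\section{Construction of the regimes}

Let $\W$ be a finite family of calendars, and let $f_w(a)$ be the proportion of
times at which $w$ uses regime $a$. Call a regime a \emph{marker} if it occurs
at most once in the least period of each member of $\W$. We impose the following
condition.

\medskip
\noindent\textbf{[S]} Any two distinct members $u,w$ of $\W$ with $f_u=f_w$
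contain a marker.
\medskip

\begin{remark}\label{families}
Condition [S] holds for the family of all cyclic arrangements of all nonempty
subsets of the regimes, since every regime is then a marker. It holds for every
finite family with pairwise different frequencies. It also holds for every
finite family whose nonconstant members use regime $1$ exactly once per period,
the other regimes being repeated at will.
\end{remark}

Let $S\geq2$ be a common multiple of the periods. Put $J_a=\{1,\dots,S\}$ if $a$
is a marker, and $J_a=\{1\}$ otherwise. For $w\in\W$, let $\mathcal D_w$ be the
directed graph on $\Z_S$ which has an edge $(v,j)$ from $v$ to $v-j$ for each
$j\in J_{w(v)}$.

\begin{lemma}\label{labels}
Assume \emph{[S]}. For every $u\in\W$ there are integers $c_u(a,j)$,
$1\leq a\leq m$, $j\in J_a$, with the following property. Give the edge $(v,j)$
of $\mathcal D_w$ the label $c_u(w(v),j)$. If $w=u$, the labels sum to zero
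along every closed walk. If $w\in\W\setminus\{u\}$, they have a nonzero sum
along some closed walk.
\end{lemma}

\begin{proof}
The vector $f_u$ is not proportional to any $f_w\neq f_u$, nor to the difference
of two distinct basis vectors. A rational vector space is not a finite union of
proper subspaces. Hence there is an injective map $c:\{1,\dots,m\}\to\Z$ such
that, for $w\in\W$, the sum $\sum_af_w(a)c(a)$ vanishes exactly when $f_w=f_u$.

Put $c_u(a,1)=c(a)$ for all $a$. If $a$ is a marker and $u(v)=a$, put
\[
c_u(a,j)=\sum_{i=0}^{j-1}c(u(v-i)),\qquad 1\leq j\leq S.
\]
This does not depend on $v$, which is unique modulo the least period of $u$. Set
the remaining values equal to zero.

Since $c\circ u$ sums to zero over a period, there is $\psi:\Z_S\to\Z$ with
$\psi(v)-\psi(v-1)=c(u(v))$. The edge $(v,j)$ of $\mathcal D_u$ has the label
$\psi(v)-\psi(v-j)$, which proves the first assertion.

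Let $w\neq u$. If $f_w\neq f_u$, the closed walk made of $S$ unit steps has a
nonzero sum. If $f_w=f_u$, we may shift the calendars so that $u(0)=w(0)$ is a
marker. Let $j\leq S$ be the least positive integer with $u(1-j)\neq w(1-j)$.
The edge $(0,j)$ followed by $S-j$ unit steps is a closed walk in
$\mathcal D_w$. As $c\circ w$ also sums to zero over a period, its sum is
\[
\sum_{i=0}^{j-1}c(u(-i))+\sum_{i=j}^{S-1}c(w(-i))=c(u(1-j))-c(w(1-j))\neq0.
\qedhere
\]
\end{proof}

We now assign a number $\kappa_w\geq0$ to each $w\in\W$, subject to the
following condition.

\medskip
\noindent\textbf{[K]} $E\eta_0^{\kappa_w}<\infty$ for all $w\in\W$, and there
are real numbers $d_1,\dots,d_m$ such that
\[
(1-\kappa_w)\sum_{a=1}^mf_w(a)d_a>0\qquad\text{for all }w\in\W .
\]

\noindent The sign requirement is met if all the $\kappa_w$ are less than $1$,
or all are greater than $1$. In general it says that the signs of $1-\kappa_w$
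agree with the variance criterion of some $PGARCH(1,1)$ regimes, namely those
with $\alpha_1(a)+\beta_1(a)=e^{d_a}$.

\begin{lemma}\label{cube}
Assume \emph{[S]} and \emph{[K]}. There are $Q$, $\lambda$, real numbers $b(a)$,
and probability vectors $p_a^\tau$ on $\{1,\dots,Q\}$ with positive entries,
continuous in $\tau\in[0,1]^{\W}$, with the following property. Let regime $a$
be
\begin{equation}
h_t=1+\lambda\sum_{k=1}^Qp_a^\tau(k)x_{t-k}^2
+(1-\lambda+\lambda^2b(a))h_{t-Q}, \tag{4.1}\label{regimes}
\end{equation}
and let $\gamma_r(w,\tau)$ be the exponents of calendar $w$. Then, for every
$w\in\W$,
\begin{equation}
(1-\kappa_w)\,\gamma_{\kappa_w}(w,\tau)\
\begin{cases}<0&\text{whenever }\tau_w=0,\\ >0&\text{whenever }\tau_w=1.\end{cases}
\tag{4.2}\label{faces}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{1. The chain modulo $S$.} For small $\zeta>0$ and $w\in\W$, consider the
following chain on $\Z_S$. From $v$ it makes the step $-j$ with probability
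$\zeta$ for each $j\in J_{w(v)}\setminus\{1\}$, the step $0$ with probability
$\zeta|\W|$, and the step $-1$ with the remaining probability, which is
positive. The chain is irreducible. Its invariant law $\bar\pi_w$ tends to the
uniform law as $\zeta\to0$, because every limit point is invariant under
rotation. By [K] we can fix $\zeta$ so that, for all $w$,
\[
D_w=\frac{1}{1-\kappa_w}\sum_{v}\bar\pi_w(v)d_{w(v)}>0 .
\]
Put $F_w=\frac12\sigma^2\sum_v\bar\pi_w(v)^2$, and fix $L$ such that $LD_w>F_w$
for all $w$.

\smallskip
\noindent\textbf{2. The lags.} For each pair $u\neq w$, fix one closed walk with
a nonzero sum as in Lemma \ref{labels}. Choose distinct primes $q_w$, $w\in\W$,
which exceed $S$ and the absolute values of all these sums, and which satisfy
\begin{equation}
F_w<LD_w<q_wF_w. \tag{4.3}\label{between}
\end{equation}
Put $R=\prod_wq_w$, $Q=SR$ and $b(a)=Ld_a/R$. By the Chinese remainder theorem,
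for each $a$ and $j\in J_a$ there is $\ell(a,j)\in\{1,\dots,Q\}$ with
\[
\ell(a,j)\equiv j\pmod S,\qquad
\ell(a,j)\equiv c_u(a,j)\pmod{q_u}\quad\text{for all }u\in\W .
\]
Let $p_a^\tau$ give the mass $\zeta$ to $\ell(a,j)$ for each
$j\in J_a\setminus\{1\}$, the masses $\zeta\tau_u$ to $Q/q_u$ and
$\zeta(1-\tau_u)$ to $Q$ for each $u\in\W$, and the remaining mass to
$\ell(a,1)$. Masses are added when lags coincide. Positivity will be arranged at
the end. With the regimes \eqref{regimes}, calendar $w$ gives the model
\eqref{small} with $P(i,i-k)=p_{w(i)}^\tau(k)$ and $b_i=b(w(i))$. The lags $Q$
and $Q/q_u$ are multiples of $S$. So, for every $\tau$, the chain $P$ reduces
modulo $S$ to the chain of step 1.

\smallskip
\noindent\textbf{3. The classes.} Call a walk of the chain $P$ a \emph{loop} if
its total lag is a multiple of $S$. The totals modulo $Q$ of the loops starting
at a given residue modulo $S$ are closed under addition. They therefore form a
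subgroup $\Gamma$ of the finite group $S\Z/Q\Z$. This subgroup does not depend
on the residue, because a loop at one residue can be inserted in a loop which
starts at another and visits the first.

Every walk can be completed to a loop, and the loop can be repeated until its
total is a multiple of $Q$. Thus all classes of $P$ are closed. Every class
meets every residue modulo $S$, and two states with the same residue communicate
exactly when their difference lies in $\Gamma$. By uniqueness, the invariant law
$\pi$ of a class is unchanged by translations in $\Gamma$, and it reduces to
$\bar\pi_w$ modulo $S$. Hence $\pi_i=\bar\pi_w(i)/|\Gamma|$ on the class. For
every class, the expression in braces in \eqref{formula} at $r=\kappa_w$ is then
\begin{equation}
\frac{1-\kappa_w}{R}\Big(LD_w-\frac{R}{|\Gamma|}F_w\Big). \tag{4.4}\label{brace}
\end{equation}

Reduction modulo the primes identifies $S\Z/Q\Z$ with $\prod_u\Z_{q_u}$. As the
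primes are distinct, $\Gamma$ is the product of the factors on which its
projection is nonzero. For $u\neq w$, the projection on $\Z_{q_u}$ is nonzero by
Lemma \ref{labels} and the choice of $q_u$, whatever $\tau$ is. If $\tau_w=1$,
the single lag $Q/q_w$ is a loop with a nonzero projection on $\Z_{q_w}$. If
$\tau_w=0$, that projection vanishes for all loops, by Lemma \ref{labels} and
because $q_w$ divides $Q$ and every $Q/q_u$ with $u\neq w$. Therefore
\begin{equation}
R/|\Gamma|=q_w\ \text{ if }\tau_w=0,\qquad R/|\Gamma|=1\ \text{ if }\tau_w=1.
\tag{4.5}\label{index}
\end{equation}

\noindent\textbf{4. The choice of $\lambda$.} On the face $\tau_w=1$ of the cube
there is a single class. On the face $\tau_w=0$ the classes contain those for
$\tau=0$ and have the same size, so they do not depend on $\tau$. Theorem
\ref{expansion} thus applies uniformly on each of these finitely many compact
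faces. By \eqref{between}, \eqref{brace} and \eqref{index}, we can fix $\lambda$
so small that \eqref{faces} holds for all $w$.

Finally, replace $p_a^\tau(k)$ by $(1-\delta)p_a^\tau(k)+\delta/Q$. By Lemma
\ref{continuity} and compactness, the strict inequalities \eqref{faces} persist
for small $\delta>0$.
\end{proof}

\section{Strict stationarity and the existence of moments}

The vertices of the cube in Lemma \ref{cube} answer the question of the
introduction. Recall from Remark \ref{families} that $\W$ may contain all the
constant calendars and all the orderings of the regimes.

\begin{theorem}\label{patterns}
Assume \emph{[A]}, and let $\W$ be a finite family of calendars satisfying
\emph{[S]}. Let $r\geq0$, $r\neq1$, with $E\eta_0^r<\infty$. For every subset
$\mathcal V$ of $\W$, there are an integer $Q$ and $m$ regimes of order $(Q,Q)$
such that a calendar $w\in\W$ has property $M_r$ if and only if
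$w\in\mathcal V$. In particular, every subset of $\W$ is the set of stationary
members of $\W$ for some regimes.
\end{theorem}

\begin{proof}
Condition [K] holds with $\kappa_w=r$ and $d_a=1-r$. By \eqref{faces}, we can
choose each $\tau_w\in\{0,1\}$ so that $\gamma_r(w,\tau)$ is negative for
$w\in\mathcal V$ and positive otherwise. The result follows from Lemma
\ref{criteria}.
\end{proof}

The other points of the cube give exact control of the moments.

\begin{theorem}\label{indices}
Assume \emph{[A]}, let $\W$ be a finite family of calendars satisfying
\emph{[S]}, and let $(\kappa_w)_{w\in\W}$ be nonnegative numbers satisfying
\emph{[K]}. There are an integer $Q$ and $m$ regimes of order $(Q,Q)$, with unit
intercepts and positive $ARCH$ coefficients, such that the following holds for
every $w\in\W$.
\begin{description}
\item[1.] If $\kappa_w=0$, then $w$ is explosive.
\item[2.] If $\kappa_w>0$, then $w$ is stationary and, for all $t\in\Z$ and $r>0$,
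\[
E|x_t|^{2r}<\infty\quad\text{if and only if}\quad r<\kappa_w .
\]
\end{description}
\end{theorem}

\begin{proof}
Take the regimes of Lemma \ref{cube}, and fix $\tau_w=1$ whenever $\kappa_w=0$.
By \eqref{faces} these calendars have $\gamma_0>0$, whatever the other
coordinates of $\tau$ are. They are explosive by Lemma \ref{criteria}.

For the other coordinates, if there are any, we use the theorem of Miranda
(1940): a continuous map from $[0,1]^n$ to $\R^n$ has a zero if, for each $i$,
its $i$th component is negative on the face $\tau_i=0$ and positive on the face
$\tau_i=1$. By Lemma \ref{continuity} and \eqref{faces}, it applies to the
functions $(1-\kappa_w)\gamma_{\kappa_w}(w,\tau)$ with $\kappa_w>0$. So there is
one $\tau$ for which $\gamma_{\kappa_w}(w,\tau)=0$ for all these $w$.

Lemma \ref{strict} now gives $\gamma_r(w,\tau)<0$ for $0\leq r<\kappa_w$. By
Lemma \ref{criteria}, the calendar $w$ is stationary and has property $M_r$ for
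$r<\kappa_w$, but not for $r=\kappa_w$. By part 3 of that lemma,
$E|x_t|^{2\kappa_w}=\infty$ for every $t$, and so the higher moments are
infinite too.
\end{proof}

\begin{remark}
For Gaussian innovations, $2\kappa_w$ in part 2 is a tail index, as in the
ordinary $GARCH$ model (Basrak, Davis and Mikosch, 2002). Kesten (1973, Theorems
3 and 4) shows that each coordinate of the stationary solution of a nonnegative
recursion with i.i.d.\ coefficients $(A_n,B_n)$ in dimension $Q$ has a tail
equivalent to $cz^{-\kappa}$, for some $c,\kappa>0$, under the following
conditions:
\begin{description}
\item[1.] $\gamma_0<0$, $A_1$ has no zero row, $B_1\neq0$, and both have moments
of all orders;
\item[2.] $E\{\min_i\sum_jA_1(i,j)\}^k\geq Q^{k/2}$ for some $k>0$;
\item[3.] the logarithms of the spectral radii of the positive matrices in the
support of $A_1$ generate a dense subgroup of $\R$.
\end{description}
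The first condition is clear. Every entry in the first column of $A_1$ is at
least a fixed positive multiple of the unbounded variable $\eta_1$, which gives
the second. The third holds because $\rho(A_1)$ is a continuous unbounded
function of $(\eta_1,\dots,\eta_Q)\in(0,\infty)^Q$. The blocks of $Q$ steps may
start at any time, so the result applies to each $h_t$, and Theorem
\ref{indices} forces $\kappa=\kappa_w$. By dominated convergence,
$\Pr(|x_t|>z)\sim c_tz^{-2\kappa_w}$ with $c_t>0$.
\end{remark}

\section{Second-order stationarity}

It remains to explain the exclusion of $r=1$. In this section the regimes are
arbitrary. For a calendar $w$ of period $s$, define the matrix
\[
K_w(v,l)=\sum_{i\geq1:\ v-i\equiv l\ (\mathrm{mod}\ s)}
\{\alpha_i(w(v))+\beta_i(w(v))\},\qquad v,l\in\Z_s .
\]
The next lemma restates the second-order criterion of Bibi and Aknouche (2007)
in a dimension which does not depend on $p$ and $q$.

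\begin{lemma}\label{variance}
The calendar $w$ has property $M_1$ if and only if $\rho(K_w)<1$.
\end{lemma}

\begin{proof}
Let $\nu$ be the vector of the intercepts $\alpha_0(w(v))$. The terms obtained
after $n$ substitutions in \eqref{scalar} have the vector of means $K_w^n\nu$.
So $(Eh_v)_v=\sum_{n\geq0}K_w^n\nu$. Since $\nu$ has positive entries, this is
finite exactly when $\rho(K_w)<1$.
\end{proof}

\begin{theorem}\label{rigid}
Let the orders $p,q$ be arbitrary.
\begin{description}
\item[1.] If all the regimes used by a calendar have property $M_1$, so does the
calendar. If none of them has it, neither does the calendar.
\item[2.] Let $m\geq4$, and let $\mathcal O$ be the set of the $(m-1)!$ calendars
which use each regime exactly once per period. As the regimes and their orders
vary, the set $\{w\in\mathcal O:w\text{ has }M_1\}$ takes at most
$\{4e\,(m-1)!\}^{m^2}$ values. For $m\geq7$, this is less than the number
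$2^{(m-1)!}$ of subsets of $\mathcal O$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{1.} Row $v$ of $K_w$ sums to $\sum_{i\geq1}\{\alpha_i(w(v))+\beta_i(w(v))\}$.
By Lemma \ref{variance} with $s=1$, this is less than $1$ exactly when regime
$w(v)$ has $M_1$. The spectral radius lies between the smallest and the largest
row sum.

\smallskip
\noindent\textbf{2.} The matrices $K_w$, $w\in\mathcal O$, are all built from
the $m^2$ numbers
\[
\sum_{i\geq1:\ i\equiv j\ (\mathrm{mod}\ m)}\{\alpha_i(a)+\beta_i(a)\},
\qquad 1\leq a,j\leq m .
\]
A nonnegative matrix $K$ has $\rho(K)<1$ if and only if the leading principal
minors of $I-K$ are positive (the condition of Hawkins and Simon, 1949). The set
in question is therefore determined by which of $m!$ polynomials, of degree at
most $m$ in $m^2$ variables, are positive. Choose one point for each pattern of
positivity which occurs, and subtract from all the polynomials a positive number
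smaller than their positive values at these points. Distinct patterns then
become distinct sign sequences without zeros.

Warren (1968, Theorem 3) proved that $n\geq k$ polynomials of degree at most $d$
in $k$ real variables have at most $(4edn/k)^k$ such sequences. This gives the
bound. For $m=7$ its binary logarithm is less than $634$, whereas $6!=720$. On
passing from $m\geq7$ to $m+1$, the logarithm is multiplied by less than
$2(8/7)^2$, and $(m-1)!$ is multiplied by $m$.
\end{proof}

\begin{example}
For two regimes and their alternation, these results give a complete answer away
from the variance threshold. Suppose that the innovations have moments of all
orders. Let $\kappa(w)$ be the supremum of the $r$ for which $w$ has $M_r$, with
$\kappa(w)=0$ if $w$ is explosive. Then a triple
$(\kappa_1,\kappa_2,\kappa_{12})$ of numbers in $[0,\infty)\setminus\{1\}$
occurs for some pair of regimes, except precisely when $\kappa_1$ and $\kappa_2$
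lie on one side of $1$ and $\kappa_{12}$ lies on the other. Indeed, part 1 of
Theorem \ref{rigid} excludes that case. In every other case there are $d_1,d_2$
such that $d_1$, $d_2$ and $d_1+d_2$ have the signs of $1-\kappa_1$,
$1-\kappa_2$ and $1-\kappa_{12}$, and Theorem \ref{indices} applies.
\end{example}

\section{Conclusion}

Under [A] and with unrestricted orders, the strict stationarity of one ordering
of distinct regimes cannot be deduced from that of the regimes themselves and of
all the other orderings. The same is true of every moment which the innovations
possess, except the second. The variance depends on the lags only through their
residues modulo the period. The other criteria also depend on how often two
chains of lags reach the same innovation, and this can be controlled for each
calendar by its own prime.

Our regimes are nearly integrated, and in the general construction their order
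is a multiple of $|\W|$ distinct primes. We have not determined the smallest
possible order. We also do not know whether [S] can be dropped, or which
families $(\kappa_w)$ outside [K] occur for three or more regimes.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Aknouche, A. and Bibi, A. (2009). Quasi-maximum likelihood estimation of
periodic GARCH and periodic ARMA-GARCH processes. \emph{J. Time Ser. Anal.} 30,
19--46.
\item Aliat, B. and Hamdi, F. (2019). Probabilistic properties of a
Markov-switching periodic GARCH process. \emph{Kybernetika} 55, 915--942.
\item Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH
processes. \emph{Stochastic Process. Appl.} 99, 95--115.
\item Bibi, A. and Aknouche, A. (2007). On some probabilistic properties of
periodic GARCH processes. arXiv:0709.2983.
\item Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional
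heteroscedasticity. \emph{J. Bus. Econom. Statist.} 14, 139--151.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of
some nonnegative time series. \emph{J. Econometrics} 52, 115--127.
\item Cima, A., Gasull, A. and Ma\~{n}osa, V. (2019). A dynamic Parrondo's paradox
for continuous seasonal systems. arXiv:1911.12245.
\item Evans, S. N., Ralph, P. L., Schreiber, S. J. and Sen, A. (2013). Stochastic
population growth in spatially heterogeneous environments. \emph{J. Math. Biol.}
66, 423--476.
\item Francq, C. and Zako\"{\i}an, J.-M. (2001). Stationarity of multivariate
Markov-switching ARMA models. \emph{J. Econometrics} 102, 339--364.
\item Furstenberg, H. and Kesten, H. (1960). Products of random matrices.
\emph{Ann. Math. Statist.} 31, 457--469.
\item Harmer, G. P. and Abbott, D. (1999). Losing strategies can win by Parrondo's
paradox. \emph{Nature} 402, 864.
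\item Harris, T. E. (1960). A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
\item Hawkins, D. and Simon, H. A. (1949). Note: some conditions of macroeconomic
stability. \emph{Econometrica} 17, 245--248.
\item Jansen, V. A. A. and Yoshimura, J. (1998). Populations can persist in an
environment consisting of sink habitats only. \emph{Proc. Natl. Acad. Sci. USA}
95, 3696--3698.
\item Kesten, H. (1973). Random difference equations and renewal theory for
products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Kushner, H. J. (1984). \emph{Approximation and Weak Convergence Methods for
Random Processes}. MIT Press.
\item Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. \emph{Boll.
Un. Mat. Ital.} (2) 3, 5--7.
\item Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{J.
Econometrics} 45, 7--38.
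\item Sejunti, M. I., Taylor, D. and Masuda, N. (2024). A Parrondo paradox in
susceptible-infectious-susceptible dynamics over periodic temporal networks.
arXiv:2406.16787.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133, 167--178.
\end{list}

\end{document}
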